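# Sharp bounds on leaked information in terms of the 1-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The thesis "Wasserstein generative adversarial privacy networks" [1] studies how much a released vector in $\mathbb R^k$ reveals about a uniform private bit. It proves that the leaked information vanishes with the 1-Wasserstein distance $w$ between the two conditional distributions, provided these are tight and have uniformly Lipschitz densities. The case of Gaussian noise is left open.

We prove that under additive Gaussian noise of fixed variance, in any fixed dimension, the worst-case mutual information has order exactly $w\sqrt{\ln\ln(1/w)}$ as $w\to0$. No assumption on tightness, support or moments is needed. For Lipschitz densities we determine the worst-case mutual information for each individual output density, up to a dimension-dependent factor and a factor two in the Lipschitz constant. This replaces tightness by a sharp condition, and gives the optimal rate $\sqrt w$ for supports of bounded measure.

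# 1. Introduction

## 1.1. Motivation

Suppose that we publish a filtered record $Z$ and want to hide a private bit $Y$. Generative adversarial privacy [2] trains the filter against an adversary who tries to guess $Y$. The variant in [1] instead trains it to reduce the 1-Wasserstein distance $w$ between the distributions of $Z$ given $Y=0$ and given $Y=1$. We then need to know what a small value of $w$ guarantees.

The main result of [1], its Theorems 1 and 2, says that the leaked $f$-information tends to zero with $w$ if the densities are uniformly Lipschitz and the distributions are tight. Its Proposition 3 gives the rate $\sqrt w\ln(1/w)$, for supports of bounded measure and conditionally on an unproven assumption.

The method that [1] offers for obtaining Lipschitz densities is to add Gaussian noise. This makes the support all of $\mathbb R^k$, so the rate does not apply. Sections 3.4.2 and 4.2 of [1] ask whether Gaussian noise makes tightness unnecessary, and whether it improves the rate. We answer both questions.

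## 1.2. Earlier bounds

Most earlier comparisons concern total variation. Chae and Walker [3] bound it by a power of the Wasserstein distance when the densities have bounded Sobolev norms. For analytic densities with exponential moments and suitable uniform bounds, Ivkovic and Rásonyi [4] bound a weighted total variation by $W_q|\ln W_q|^{2k+1}$, where $q>1$.

For Gaussian noise, Polyanskiy and Wu [5] bound total variation linearly by the Wasserstein distance *before* the noise is added. Our $w$ is the distance *after* it is added, also called the Gaussian-smoothed distance [6], and it can be far smaller. Jung and Gao [7] compare the Hellinger and total variation distances of Gaussian mixtures whose centres lie in a fixed cube. We put no restriction on the centres.

Under Gaussian noise, a Fourier cut-off suggests the rate $w\sqrt{\ln(1/w)}$ for total variation, and hence for mutual information. The true rate for mutual information turns out to be smaller than this, yet not linear.

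## 1.3. Our contributions

- For Gaussian noise of unit variance, we prove that the mutual information is at most $C\sqrt k\,w\sqrt{\ln\ln(1/w)}$ for small $w$, with $C$ absolute.
- We construct tight families with Gaussian noise that attain this order in $w$.
- For Lipschitz densities, we give matching bounds for each output density, with a factor two of slack in the Lipschitz constant. They strengthen both the convergence theorem and the rate of [1].
- We extend the Gaussian upper bound to discrete private variables, and show that it cannot be made independent of the dimension.

### 1.3.1. Structure of this paper

Section 2 fixes notation and states the results, and Section 3 discusses them. Appendix A proves the results on Lipschitz densities. Appendices B and C prove the upper and lower bounds for Gaussian noise. Appendix D contains the counterexample in high dimension.

# 2. Wasserstein distance versus leaked information

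## 2.1. Notation

Let $Y\sim\mathrm{Bernoulli}(\frac12)$. Let $A$ and $B$ be the distributions of $Z\in\mathbb R^k$ given $Y=1$ and $Y=0$, with densities $a$ and $b$. We write

$$m=\frac{a+b}2,\qquad h=\frac{a-b}2,\qquad u=\frac hm\in[-1,1],$$

with $u=0$ where $m=0$. Thus $m$ is the density of $Z$, and $(1+u)/2$ is the posterior probability that $Y=1$.

The 1-Wasserstein distance $d_W(A,B)$ is the infimum of $\mathbb E\|X-X'\|$ over all couplings of $A$ and $B$. By Kantorovich–Rubinstein duality [8, Theorem 1.14], which needs no moment assumption,

$$d_W(A,B)=2\sup\Big\{\int gh\ :\ g\text{ bounded and 1-Lipschitz}\Big\}.\tag{1}$$

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless subscripts indicate otherwise.

## 2.2. Intermezzo: $f$-information

We call $f:(0,\infty)\to\mathbb R$ *admissible* if it is convex, $f(1)=0$, and $f(0):=f(0+)$ is finite. This is the class used in [1]. The $f$-information between $Y$ and $Z$ is

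$$I_f=\int m\,\Phi(u),\qquad \Phi(t)=\frac{f(1+t)+f(1-t)}2 .$$

The function $\Phi$ is even, convex and continuous on $[-1,1]$, with $0\le\Phi(t)\le\Phi(1)|t|$. The choice $f(t)=(t-1)^2$ gives

$$\Delta=\int mu^2=\int\frac{(a-b)^2}{2(a+b)} .$$

By Cauchy–Schwarz, every admissible $f$ satisfies

$$I_f\le\Phi(1)\int|h|\le\Phi(1)\sqrt\Delta .\tag{2}$$

We call an admissible $f$ *quadratic* if $f''(1)$ exists and is positive. Then $\Phi(t)/t^2$ is bounded above and away from zero, so $c_f\Delta\le I_f\le C_f\Delta$. Mutual information, for which $f(t)=t\ln t$, is of this kind.

## 2.3. Main results

### 2.3.1. Lipschitz densities

For a probability density $m$ and $r>0$, define

$$R_m(r)=\sup\Big\{\int mv\ :\ 0\le v\le1,\ \int m^2v\le r\Big\}.$$

This measures how much probability lies where the density is low. In particular, for every $t>0$,

$$R_m(r)\le\int_{\{m\le t\}}m+\frac rt.\tag{3}$$

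**Theorem 1.** *Let $L,w>0$.*

*(a) If $a$ and $b$ are $L$-Lipschitz and $d_W(A,B)\le w$, then $\Delta\le R_m(Lw)$.*

*(b) For every $(L/2)$-Lipschitz probability density $m$ on $\mathbb R^k$, there are $L$-Lipschitz densities $a,b$ with average $m$ such that $d_W(A,B)\le w$ and $\Delta\ge c_kR_m(Lw)$.*

Part (a) is an elementary interpolation inequality in the spirit of [3]. Part (b) says that it loses only a constant for each such $m$. For a sequence of densities $m_n$, consider the condition

$$\lim_{t\to0}\ \limsup_{n\to\infty}\int_{\{m_n\le t\}}m_n=0.\tag{D}$$

**Corollary 2.**

*(a) Let $a_n,b_n$ be $L$-Lipschitz with $d_W(A_n,B_n)\to0$. If (D) holds, then $I_f\to0$ for every admissible $f$. Condition (D) holds whenever $(A_n)$ or $(B_n)$ is tight.*

*(b) If a sequence of $(L/2)$-Lipschitz densities $m_n$ violates (D), then there are $L$-Lipschitz densities $a_n,b_n$ with average $m_n$ such that $d_W(A_n,B_n)\to0$ and $\limsup I_f>0$ for every quadratic $f$.*

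*(c) If $a,b$ are $L$-Lipschitz and vanish outside a set of measure $V$, then every admissible $f$ satisfies*
$$I_f\le\Phi(1)\sqrt{LV\,d_W(A,B)/2}.$$
*For quadratic $f$, and $V$ large enough in terms of $k$ and $L$, the exponent $\frac12$ is optimal.*

Part (a) contains the convergence result of [1]. Part (c) removes the unproven assumption, the smallness requirement and the logarithm from its rate.

### 2.3.2. Gaussian noise

We say that $Z$ *contains Gaussian noise of level $\sigma$* if $Z=Z'+\sigma N$, where $N$ is standard Gaussian in $\mathbb R^k$ and independent of $(Y,Z')$. The distribution of $Z'$ is arbitrary. For $w>0$ put

$$\psi(w)=w\sqrt{\ln\ln(e^e+1/w)},$$

and let $\psi(0)=0$ and $\psi(\infty)=\infty$.

**Theorem 3.** *Suppose that $Z$ contains Gaussian noise of level $\sigma$, and that $d_W(A,B)\le\sigma w$ for some $w>0$.*

*(a) For every $\lambda\ge1$,*
$$\int_{\{|u|\ge e^{-\lambda}\}}|h|\le C\sqrt{k\lambda}\,\psi(w).$$

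*(b) If $f$ is admissible and $\Phi(t)\le M|t|^{1+\alpha}$ for some $\alpha>0$, then*
$$I_f\le C_\alpha M\sqrt k\,\psi(w).$$

*(c) Every admissible $f$ satisfies $I_f\le C\,\Phi(1)\,w\sqrt{k\ln(e^e+1/w)}$.*

Part (c) is the Fourier cut-off rate mentioned above. It already shows that tightness is unnecessary. The main content is in (a) and (b), which the next theorem shows to be optimal in $w$.

**Theorem 4.** *For every $\eta\in(0,1)$ there are $c_\eta,w_\eta>0$ with the following property. For all $k\ge1$, $\sigma>0$ and $0<w\le w_\eta$, there is a release $Z$ containing Gaussian noise of level $\sigma$ such that*

$$d_W(A,B)\le\sigma w\qquad\text{and}\qquad A(\{b\le\eta a\})\ge c_\eta\,\psi(w).$$

*Moreover, $\mathbb P(Z'=0\mid Y=y)\ge1-\sqrt w$ for both values of $y$.*

The last property makes the examples tight along any sequence $w\to0$. So assuming tightness would not improve the rate.

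**Corollary 5.** *Let $f$ be admissible and not affine on $[0,2]$, with $\Phi(t)=O(|t|^{1+\alpha})$ for some $\alpha>0$. Every quadratic $f$ qualifies. Then for all $w$ that are small enough in terms of $f$,*

$$c_f\,w\sqrt{\ln\ln(1/w)}\ \le\ \sup I_f\ \le\ C_f\sqrt k\;w\sqrt{\ln\ln(1/w)},$$

*where the supremum is over all $Z\in\mathbb R^k$ that contain Gaussian noise of level $\sigma$ and satisfy $d_W(A,B)\le\sigma w$.*

Section 4.3 of [1] proposes handling several private classes by comparing each conditional distribution with the overall distribution of $Z$. Under Gaussian noise, this proposal comes with a guarantee.

**Corollary 6.** *Let $Y$ be any discrete random variable, with probabilities $p_y>0$, and let $Z$ contain Gaussian noise of level $\sigma$. Put $w_y=d_W(P_{Z|Y=y},P_Z)/\sigma$. Then*

$$I(Y;Z)\le C\sqrt k\sum_y p_y\ln(e/p_y)\,\psi(w_y).$$

# 3. Discussion

## 3.1. Theory versus practice

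Our constants are not optimised. The bounds also require the true Wasserstein distance, which a trained critic may underestimate.

Corollary 5 is sharp in $w$ for each fixed $k$. Appendix D shows that some dependence on $k$ is necessary, but we do not know whether $\sqrt k$ is the right one.

The examples of Theorem 4 do not keep $Z'$ in a fixed bounded set, and they cannot. If $Z'$ stays in a fixed cube, then Theorem 3(c) and [7, Corollary 2.4] give mutual information at most $w^{2-o(1)}$, with constants depending on the cube.

## 3.2. Gaussian noise versus other noise

The iterated logarithm depends on the type of noise. If the noise density is proportional to $e^{-\|x\|/\sigma}$, then $\ln a$ and $\ln b$ are $(1/\sigma)$-Lipschitz. So is $u=\tanh(\frac12\ln(a/b))$, and (1) gives $\Delta=\int uh\le d_W(A,B)/(2\sigma)$. Theorem 4 rules out such a linear bound for Gaussian noise, even in dimension one.

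## 3.3. Other measures of leakage

Fix $\varepsilon>0$. The least $\delta$ such that $A(S)\le e^\varepsilon B(S)+\delta$ for all events $S$ is $\int(a-e^\varepsilon b)_+$. The integrand is at most $2|h|$ and vanishes unless $u>\tanh(\varepsilon/2)$, so Theorem 3(a) bounds it. Theorem 4 with $\eta=e^{-\varepsilon}/2$ gives a matching example. Under Gaussian noise and for fixed $k$ and $\varepsilon$, the worst-case $\delta$ therefore also has order $w\sqrt{\ln\ln(1/w)}$.

# A. Proof of continuity

**Proof of Theorem 1(a).** The function $h$ is $L$-Lipschitz and integrable, hence bounded. Testing (1) with $g=h/L$ gives

$$\int h^2\le \tfrac12L\,d_W(A,B).\tag{4}$$

So $v=u^2$ satisfies $0\le v\le1$ and $\int m^2v\le Lw$, while $\int mv=\Delta$. ∎

For the converse we divide the space into cubes on which $m$ is nearly constant, as in a Whitney decomposition.

**Lemma A.1.** *Let $m$ be an $(L/2)$-Lipschitz density. There are closed cubes $Q$ with disjoint interiors that cover $\{m>0\}$, such that the side $r_Q$ and the minimum $m_Q=\min_Qm$ satisfy*

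$$L\sqrt k\,r_Q\le m_Q\le3L\sqrt k\,r_Q,\qquad m\le\tfrac32m_Q\ \text{ on }Q.$$

*Proof.* Call a closed dyadic cube small if $L\operatorname{diam}Q\le m_Q$. Every point of $\{m>0\}$ lies in a small cube. Small cubes have bounded size because $m$ is bounded. Take the maximal small cubes.

On such a cube, $m\le m_Q+\frac L2\operatorname{diam}Q\le\frac32m_Q$. Its parent $Q'$ is not small, so $m_Q-L\operatorname{diam}Q\le m_{Q'}<2L\operatorname{diam}Q$. ∎

**Proof of Theorem 1(b).** Choose $v$ with $0\le v\le1$, $\int m^2v\le Lw$ and $\int mv\ge\frac12R_m(Lw)$. Let $\theta_Q\in[0,1]$ be the square root of the average of $v$ over $Q$. We discard the cubes with $\theta_Q=0$.

Fix a nonzero smooth function $\chi$ with compact support in the open unit cube, and let $\chi_Q$ be its rescaled copy on $Q$. For a small $\epsilon>0$ and phases $\phi_Q$ to be chosen, put

$$G_Q=\epsilon\,\theta_Q^2m_Qr_Q\,\chi_Q\sin\omega_Q,\qquad \omega_Q(z)=\frac{z_1}{\theta_Qr_Q}+\phi_Q,$$

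$$h_Q=\partial_1G_Q=\epsilon\,\theta_Qm_Q\big(\chi_Q\cos\omega_Q+\theta_Qr_Q\,\partial_1\chi_Q\sin\omega_Q\big).$$

By Lemma A.1, for all phases,

$$|h_Q|\le C_k\epsilon\,m_Q,\qquad\|\nabla h_Q\|\le C_k\epsilon L,\qquad\int|G_Q|\le\frac{C_k\epsilon}L\int_Qm^2v.$$

The average of $h_Q^2$ over $\phi_Q\in[0,2\pi]$ is at least $\frac12\epsilon^2\theta_Q^2m_Q^2\chi_Q^2$. We can therefore choose $\phi_Q$ so that

$$\int_Q\frac{h_Q^2}m\ge c_k\epsilon^2\int_Qmv.$$

Let $h=\sum_Qh_Q$. The summands have disjoint supports. If $\epsilon$ is small enough in terms of $k$, then $|h|\le m$ and $h$ is $(L/2)$-Lipschitz. Also $\int h=0$ by dominated convergence. Hence $a=m+h$ and $b=m-h$ are $L$-Lipschitz densities, and $\Delta\ge c_k\epsilon^2R_m(Lw)$.

Finally, for bounded 1-Lipschitz $g$,

$$\int gh=-\sum_Q\int G_Q\,\partial_1g\le C_k\epsilon w.$$

Decreasing $\epsilon$ if necessary, (1) gives $d_W(A,B)\le w$. ∎

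**Proof of Corollary 2.** (a) Write $w_n=d_W(A_n,B_n)$. Theorem 1(a) and (3) give $\Delta\le\int_{\{m_n\le t\}}m_n+Lw_n/t$. Let $n\to\infty$, then $t\to0$, and use (2).

Now suppose that $K$ is compact and $A_n(K)\ge1-\varepsilon$ for all $n$. Let $K_1$ be its closed 1-neighbourhood. Testing (1) with $\min(1,\operatorname{dist}(\cdot,K))$ gives $B_n(K_1^c)\le\varepsilon+w_n$. Thus $\int_{\{m_n\le t\}}m_n\le t\operatorname{vol}(K_1)+\varepsilon+w_n$, which proves (D). The case of $(B_n)$ is symmetric.

(b) There are $\delta>0$, $n_j\uparrow\infty$ and $t_j\to0$ with $\int_{\{m_{n_j}\le t_j\}}m_{n_j}\ge\delta$. Taking $v$ to be the indicator of this set shows that $R_{m_{n_j}}(t_j)\ge\delta$. Apply Theorem 1(b) with $w=t_j/L$. For all other $n$, take $a_n=b_n=m_n$.

(c) Cauchy–Schwarz gives $\int|h|\le(V\int h^2)^{1/2}$. Now use (2) and (4).

For optimality, fix two $(L/2)$-Lipschitz densities $m_0,m_1$ with disjoint compact supports, and let $m=(1-t)m_0+tm_1$. The indicator of $\{m_1>0\}$ shows that $R_m(t^2\int m_1^2)\ge t$. Theorem 1(b) then gives pairs with $d_W=O(t^2)$ and $\Delta\ge c_kt$, whose supports lie in a fixed compact set. ∎

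# B. Proof of rate of convergence

By rescaling we take $\sigma=1$. We consider the average of $h$ over a ball around $z$ as an analytic function of the squared radius. For positive arguments it is controlled by the Wasserstein distance. For negative arguments it is controlled by the density $m(z)$ at the same point. We interpolate between these bounds with harmonic measure, as in the classical two-constants theorem [9].

The standard Gaussian density $\varphi$ extends to $\mathbb C^k$, with $|\varphi(x+iy)|=\varphi(x)e^{\|y\|^2/2}$. Since $a$ and $b$ are convolutions of probability measures with $\varphi$, the function $h$ is entire and

$$|h(x+iy)|\le m(x)\,e^{\|y\|^2/2}\qquad(x,y\in\mathbb R^k).\tag{5}$$

Let $\xi$ be uniform on the unit ball of $\mathbb R^k$. For $z\in\mathbb R^k$, the function $r\mapsto\mathbb E\,h(z+r\xi)$ is entire and even. It therefore equals $G_z(r^2)$ for an entire function $G_z$, and $G_z(0)=h(z)$.

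**Lemma B.1.** *If $d_W(A,B)\le w$, then:*

1. *$|G_z(s)|\le m(z)e^{|s|/2}$ for real $s\le0$;*
2. *$\int|G_z(s)|\,dz\le e^{|s|/2}$ for all $s\in\mathbb C$;*
3. *$\int|G_z(s)|\,dz\le w\sqrt{k/s}$ for real $s>0$.*

*Proof.* For $r^2=s$, inequality (5) gives $|G_z(s)|\le e^{|s|/2}\,\mathbb E\,m(z+\xi\operatorname{Re}r)$. If $s\le0$, then $\operatorname{Re}r=0$, which proves the first claim. Integrating over $z$ proves the second.

For the third, let $r=\sqrt s$, let $\phi(z)=\operatorname{sign}G_z(s)$, and put $g(x)=\mathbb E\,\phi(x-r\xi)$. Then $\int|G_z(s)|\,dz=\int gh$.

Write $\kappa_k$ for the volume of the unit ball. Two balls of radius $r$ with centres $x,x'$ have a symmetric difference of volume at most $2\kappa_{k-1}r^{k-1}\|x-x'\|$. Log-convexity of the Gamma function gives $\kappa_{k-1}/\kappa_k\le\sqrt{(k+1)/(2\pi)}\le\sqrt k$. So $g$ is bounded and $(2\sqrt k/r)$-Lipschitz, and (1) applies. ∎

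Let $T\ge1$ and $0<x_0\le1$. Let $\omega$ be the harmonic measure, seen from $x_0$, of the rectangle

$$\{\zeta=x+iy:\ 0<x<\pi,\ |y|<T\}.$$

We use two standard properties of this probability measure on the boundary [9]. A bounded harmonic function that extends continuously to the boundary, except possibly at the corners, has value at $x_0$ equal to its $\omega$-integral. If $F$ is entire, then $\ln|F(x_0)|\le\int\ln|F|\,d\omega$.

Write $E_0$ for the left side of the rectangle, $E_1$ for the right side, and $E_2$ for the union of the two horizontal sides.

**Lemma B.2.** *We have*

$$\omega(E_1)\le\frac{x_0}\pi,\qquad\omega(E_2)\le\frac{4x_0}{\pi\sinh T},\qquad\int_{E_1}\cosh y\,d\omega\le\frac{(T+1)x_0}\pi .$$

*Proof.* The harmonic function $x/\pi$ is nonnegative and equals 1 on $E_1$. This gives the first bound.

The function

$$\frac2\pi\arctan\frac{\sin x}{\sinh(T-y)}=\frac2\pi\arg\tanh\frac{T-y+ix}2$$

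is harmonic, takes values in $[0,1]$, and tends to 1 on the top side. Its value at $x_0$ is at most $2x_0/(\pi\sinh T)$. The bottom side is symmetric, which gives the second bound.

For the third, use the harmonic function

$$\operatorname{Re}\big((T+1)\sin\zeta-\zeta\cos\zeta\big)=\big((T+1)\sin x-x\cos x\big)\cosh y-y\sin x\sinh y.$$

It equals $0$ on $E_0$ and $\pi\cosh y$ on $E_1$. On $E_2$ it is at least $(\sin x-x\cos x)\cosh T\ge0$. Its value at $x_0$ is at most $(T+1)x_0$. ∎

**Lemma B.3.** *If $d_W(A,B)\le w$ and $1\le\lambda\le\ell$, then*

$$\int_{\{|u|\ge e^{-\lambda}\}}|h|\le\tfrac32e^6\Big(2w\sqrt{k\lambda\ln(e\ell/\lambda)}+e^{-\ell}\Big).$$

*Proof.* Choose

$$x_0=\frac1\lambda,\qquad T=\ln\frac{e\ell}\lambda,\qquad\beta=\frac\lambda T,\qquad s(\zeta)=\beta(\cos\zeta-\cos x_0).$$

Then $s(x_0)=0$. On the boundary of the rectangle:

- on $E_0$, $s$ is real and $s\ge\beta(1-\cos x_0)\ge1/(4\lambda T)$;
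- on $E_1$, $s$ is real and $-2\beta\cosh y\le s\le0$;
- on $E_2$, $|s|\le2\beta\cosh T$.

Fix $z$ with $|u(z)|\ge e^{-\lambda}$, so that $0<m(z)\le e^\lambda|h(z)|$. The entire function $F(\zeta)=G_z(s(\zeta))/h(z)$ has $F(x_0)=1$. By Lemma B.1(1), $\ln|F|\le\lambda+\beta\cosh y$ on $E_1$.

Put $\Lambda=\ell+\beta\cosh T$. Define $\tilde F=|F|$ on $E_0$ and $\tilde F=e^{-\Lambda}|F|$ on $E_2$. Then

$$0\le\int\ln|F|\,d\omega\le D+\int_{E_0\cup E_2}\ln\tilde F\,d\omega,$$

where

$$D=\int_{E_1}(\lambda+\beta\cosh y)\,d\omega+\Lambda\,\omega(E_2).$$

Since $T\ge1$, we have $\sinh T\ge e^{T-1}=\ell/\lambda$ and $\coth T<1.32$. Lemma B.2 therefore gives

$$D\le\frac1\pi\Big(1+\frac{T+1}T+\frac{4\ell}{\lambda\sinh T}+\frac{4\coth T}T\Big)\le\frac{1+2+4+5.28}\pi<4.$$

Let $p=\omega(E_0\cup E_2)$, so $p\ge1-1/\pi>2/3$. By Jensen's inequality,

$$\frac1p\int_{E_0\cup E_2}\tilde F\,d\omega\ge e^{-4/p}\ge e^{-6}.$$

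Multiplying by $|h(z)|$ gives

$$|h(z)|\le\tfrac32e^6\Big(\int_{E_0}|G_z(s(\zeta))|\,d\omega+e^{-\Lambda}\int_{E_2}|G_z(s(\zeta))|\,d\omega\Big).$$

The measure $\omega$ and the map $s$ do not depend on $z$, so we may integrate over $z$ and exchange the integrals. By Lemma B.1(3), the first term in parentheses contributes at most $2w\sqrt{k\lambda T}$. By Lemma B.1(2), the second contributes at most $e^{-\Lambda}e^{\beta\cosh T}=e^{-\ell}$. ∎

**Proof of Theorem 3.** Take $\ell=\ln(e^e+1/w)$, so that $\ell\ge e$ and $e^{-\ell}\le w$. Write $U(\lambda)$ for the left side of (a). Lemma B.3 with $\lambda=\ell$ gives

$$\int|h|\le U(\ell)+e^{-\ell}\int m\le Cw\sqrt{k\ell}.$$

With (2), this proves (c). It also proves (a) for $\lambda\ge\ell$, because $w\le\psi(w)$. For $\lambda\le\ell$, part (a) follows from Lemma B.3 and $\ln(e\ell/\lambda)\le2\ln\ell$.

For (b), split the space into the sets $\{e^{-j}<|u|\le e^{1-j}\}$ with $j\ge1$. Then

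$$I_f\le M\int|h|\,|u|^\alpha\le M\sum_{j\ge1}e^{-\alpha(j-1)}U(j)\le CM\sqrt k\,\psi(w)\sum_{j\ge1}\sqrt j\,e^{-\alpha(j-1)}.\qquad∎$$

**Proof of Corollary 6.** For $x\ge0$ we have

$$x\ln x-x+1\le2(1+\ln^+x)\frac{(x-1)^2}{x+1}.$$

Indeed, for $x\le1$ the left side is at most $(x-1)^2$. For $x\ge1$ it is at most $(x-1)\ln x$, and the claim follows from $(3-x)\ln x\le2(x-1)$.

Let $a_y$ be the density of $Z$ given $Y=y$, and let $m$ be the density of $Z$. Since $a_y/m\le1/p_y$, the inequality above gives

$$D_{\mathrm{KL}}(a_y\|m)\le4\ln(e/p_y)\int\frac{(a_y-m)^2}{2(a_y+m)}.$$

The integral is $\Delta$ for the pair $(a_y,m)$, and both densities are Gaussian convolutions. By Theorem 3(b), it is at most $C\sqrt k\,\psi(w_y)$. Averaging over $y$ finishes the proof. ∎

# C. Proof of optimality

We work with $\sigma=1$ and, until the last step, with $k=1$. We construct a signed Gaussian mixture with all centres on the negative half-line. Its coefficients are as large as $e^{O(n)}$, but they cancel so well that its $L^1$ norm stays bounded. Just to the right of the origin, its positive part dominates and decays on a scale of order $1/\sqrt{\ln n}$. Comparing the mixture with a translate then gives the example.

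The gain comes from the divergence of the harmonic series. A related divergence condition, $\sum t_j^{-2}=\infty$, appears in Zalik's theorem on the completeness of translates of a Gaussian [10]. We do not use that theorem.

Put $H=\sum_{j=1}^n1/j$ and $K=\sqrt{H/(4\pi)}$. We assume that $n$ is large enough that $K\ge1$. **No constant in this appendix depends on $n$.** Define

$$q(s)=\frac1{2i}\Big(\prod_{j=1}^n\big(1+\tfrac{is}j\big)-\prod_{j=1}^n\big(1-\tfrac{is}j\big)\Big),\qquad\Theta(z)=-\,e^{z^2/4}\,\frac{q\big(z^2/(4\pi)\big)^2}{(Kz)^3}.$$

Here $q$ is a real odd polynomial, so $\Theta$ is entire and odd. Let $\chi(x)=\min(|x|,|x|^{-3})$.

**Lemma C.1.**

1. *For real $x$, $|\Theta(x)|\le e^{x^2/2}\chi(Kx)$.*
2. *For real $y$, $\Theta(iy)=-i\gamma(Ky)$, where $\gamma$ is odd, $0\le\gamma\le\chi$ on $(0,\infty)$, and $\gamma\ge c$ on $[\frac12,1]$.*
3. *For real $x,y$, $|\Theta(x+iy)|\le C4^ne^{3x^2/8-y^2/8}$.*

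*Proof.* For real $s$ we have $q(s)=\rho(s)\sin\vartheta(s)$, where

$$1\le\rho(s)^2=\prod_{j=1}^n\Big(1+\frac{s^2}{j^2}\Big)\le\frac{\sinh\pi s}{\pi s}\le e^{\pi|s|},\qquad\vartheta(s)=\sum_{j=1}^n\arctan\frac sj .$$

Since $|\vartheta(s)|\le H|s|$, it follows that

$$q\big(x^2/(4\pi)\big)^2\le e^{x^2/4}\min\big((Kx)^4,1\big)\qquad(x\in\mathbb R).$$

This proves the first claim. It also proves the bounds $0\le\gamma\le\chi$ in the second, with

$$\gamma(x)=e^{-x^2/(4K^2)}\,\frac{q(x^2/H)^2}{x^3}.$$

For $\frac12\le x\le1$ we have $\frac\pi{16}\le\frac\pi4x^2\le\vartheta(x^2/H)\le1$. Hence $\gamma(x)\ge e^{-1/4}\sin^2(\pi/16)$.

For $r\ge0$, the number $2^{-n}\prod_{j\le n}(1+r/j)$ is one term of the binomial series for $(1-\frac12)^{-1-r}$, whose terms are all positive. So $|q(s)|\le2^{n+1+|s|}$ for complex $s$. Since $2\ln2/(4\pi)<\frac18$, we get

$$\big|q\big(z^2/(4\pi)\big)\big|^2\le4^{n+1}e^{|z|^2/8}.$$

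This proves the third claim for $|z|\ge1$. The maximum principle extends it to $|z|\le1$. ∎

Define the odd real function

$$\mu(t)=\frac1{2\pi}\int_{\mathbb R}\Theta(iy)e^{ity}\,dy=\frac1KM\Big(\frac tK\Big),\qquad M(\tau)=\frac1\pi\int_0^\infty\gamma(x)\sin(\tau x)\,dx.$$

**Lemma C.2.**

1. *$|\mu(t)|\le C4^ne^{-2t^2/3}$, and $\Theta(z)=\int_{\mathbb R}\mu(t)e^{-tz}\,dt$ for all $z\in\mathbb C$.*
2. *$|M(\tau)|\le C\min(\tau,1)$ for $\tau\ge0$, and $\int_0^\infty|M(\tau)|\,d\tau/\tau\le C$.*
3. *There are absolute constants $c,\tau_1>0$ such that $M(\tau)\ge c\tau$ on $[0,\tau_1]$.*

*Proof.* By Lemma C.1(3), we may move the contour that defines $\mu$ to the line $\operatorname{Re}z=x$. This gives $|\mu(t)|\le C4^ne^{3x^2/8+tx}$, and we take $x=-4t/3$. The formula for $\Theta$ holds on the imaginary axis by Fourier inversion. Both sides are entire, so it holds everywhere.

The pointwise bound on $M$ follows from $\int_0^\infty(1+x)\chi(x)\,dx<\infty$. Plancherel's theorem gives $\int_0^\infty M^2\le C\int_0^\infty\chi^2\le C$. To bound $\int|M|/\tau$, use the pointwise bound on $[0,1]$ and Cauchy–Schwarz on $[1,\infty)$.

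Finally, $\sin x\ge x-x^{3/2}$ for $x\ge0$. Thus

$$\pi M(\tau)\ge\tau\int_0^\infty x\gamma(x)\,dx-\tau^{3/2}\int_0^\infty x^{3/2}\chi(x)\,dx\ge c\tau-C\tau^{3/2},$$

which proves the third claim. ∎

We now keep only the part of $\mu$ on $t>0$. Write $M_\pm$ and $\mu_\pm$ for positive and negative parts, and put

$$S_\pm(x)=\int_0^\infty M_\pm(\tau)e^{-\tau x}\,d\tau,$$

$$g_\pm(z)=K\int_0^\infty\mu_\pm(t)\,e^{t^2/2}\varphi(z+t)\,dt=K\varphi(z)\,S_\pm(Kz).$$

Each of $g_+,g_-$ is the Gaussian convolution of a positive measure. By Lemma C.2(1), their total mass satisfies

$$\mathcal M:=\int(g_++g_-)\le CK4^n.\tag{6}$$

**Lemma C.3.** *The function $g=g_+-g_-$ satisfies $\int|g|\le C_0$ for an absolute constant $C_0$.*

*Proof.* Let $S=S_+-S_-$. By Lemma C.2(2),

$$\int_0^\infty|S(x)|\,dx\le\int_0^\infty|M(\tau)|\,\frac{d\tau}\tau\le C.$$

Since $\varphi\le1$, this bounds the integral of $|g|$ over $z>0$.

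Because $\mu$ is odd, Lemma C.2(1) gives $\Theta(z)=S(Kz)-S(-Kz)$. For $z<0$, Lemma C.1(1) then yields

$$|g(z)|\le K\varphi(z)|\Theta(z)|+K|S(K|z|)|\le K\chi(Kz)+K|S(K|z|)|.$$

Both terms have bounded integrals over $z<0$. ∎

**Lemma C.4.** *For each $\eta\in(0,1)$ there are $x_1,d>0$, depending only on $\eta$, such that for all $x\in[x_1,2x_1]$,*

$$S_+(x)\ge c/x^2,\qquad S_-(x)+S_+(x+d)\le\tfrac12\eta\,S_+(x).$$

*Proof.* By Lemma C.2, for $x\ge1/\tau_1$ we have

$$c\,x^{-2}\le S_+(x)\le C\,x^{-2},\qquad S_-(x)\le C\,e^{-\tau_1x}/x.$$

The lower bound comes from integrating over $0\le\tau\le1/x$. The last bound uses that $M_-$ vanishes on $[0,\tau_1]$. First choose $x_1\ge1/\tau_1$ so large that $S_-\le\eta S_+/4$ on $[x_1,2x_1]$. Then choose $d$ so large that $S_+(x+d)\le\eta S_+(x)/4$ there. ∎

**Proof of Theorem 4.** Take $x_1,d$ from Lemma C.4, and let $n=\lfloor\frac14\ln(1/w)\rfloor$. For small $w$, the number $K$ is comparable to $\sqrt{\ln\ln(1/w)}$, and $K\ge2x_1$. Define

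$$a_0(z)=g_+(z)+g_-(z+d/K),\qquad b_0(z)=g_-(z)+g_+(z+d/K).$$

Both are Gaussian convolutions of positive measures of mass $\mathcal M$. For every bounded 1-Lipschitz $\phi$, Lemma C.3 gives

$$\int\phi\,(a_0-b_0)=\int\big(\phi(z)-\phi(z-d/K)\big)g(z)\,dz\le\frac{C_0d}K.\tag{7}$$

Let $J=[x_1/K,\,2x_1/K]\subset[0,1]$. Since $\varphi$ decreases on the positive half-line, Lemma C.4 gives

$$b_0\le\tfrac12\eta\,a_0\ \text{ on }J,\qquad\int_Ja_0\ge\varphi(1)\int_{x_1}^{2x_1}S_+\ge c_\eta.\tag{8}$$

Put $\theta=wK/(C_0d)$. We have $4^n\le w^{-0.35}$, so (6) shows that $\theta\mathcal M\le C_\eta K^2w^{0.65}\le\sqrt w$ for small $w$. Define the probability densities

$$a(z)=(1-\theta\mathcal M)\varphi(z)+\theta a_0(z-R),\qquad b(z)=(1-\theta\mathcal M)\varphi(z)+\theta b_0(z-R).$$

Here $R$ is chosen so large that $\varphi(z)\le\frac12\eta\theta a_0(z-R)$ on $R+J$. This is possible because $a_0$ has a positive minimum on $J$.

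Both densities are Gaussian convolutions of probability measures with mass at least $1-\sqrt w$ at the origin. By (1) and (7), $d_W(A,B)\le\theta C_0d/K=w$. By (8), $b\le\eta a$ on $R+J$, and

$$A(R+J)\ge c_\eta\theta\ge c_\eta'\,\psi(w).$$

For $k>1$, append $k-1$ independent standard Gaussian coordinates. This does not increase $d_W(A,B)$ and does not change the ratio $b/a$. ∎

**Proof of Corollary 5.** The upper bound is Theorem 3(b).

If $f$ is not affine on $[0,2]$, then $\Phi(1)>0$. By continuity we can choose $\eta\in(0,1)$ such that $t_0=(1-\eta)/(1+\eta)$ satisfies $\Phi(t_0)>0$. On $\{b\le\eta a\}$ we have $u\ge t_0$ and $m\ge a/2$. The example of Theorem 4 thus has $I_f\ge\frac12\Phi(t_0)\,c_\eta\,\psi(w)$. ∎

# D. Counterexample

We show that with unit Gaussian noise, no bound on the mutual information that tends to zero with $d_W(A,B)$ can hold in all dimensions at once.

Let $R$ be large and $k=\lceil Re^{R^2/2}\rceil$. Let $Z'$ be uniform on $\{-R,R\}^k$, let $Y=1$ if the product of its coordinates is positive and $Y=0$ otherwise, and let $Z=Z'+N$. Then

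$$m(z)=\prod_im_1(z_i),\qquad m_1(x)=\varphi(x)e^{-R^2/2}\cosh(Rx),\qquad u(z)=\prod_i\tanh(Rz_i).$$

Hence $\Delta=(1-p)^k$, where

$$p=e^{-R^2/2}\int\frac{\varphi(x)}{\cosh(Rx)}\,dx\le\sqrt{\frac\pi2}\;\frac{e^{-R^2/2}}R .$$

Since $kp\le3$ and $p\to0$, we have $\liminf_{R\to\infty}\Delta\ge e^{-3}$. So the mutual information stays bounded away from zero.

Now consider the map that changes the sign of the coordinate of smallest absolute value. It preserves Lebesgue measure and $m$, and it changes the sign of $u$. It therefore transports $A$ to $B$. With $X=\min_i|Z_i|$, which has the same distribution under $A$ and $B$, we get $d_W(A,B)\le2\,\mathbb EX$.

The coordinates $Z_i$ are independent with density $m_1$. For $0\le t\le1$ we have $\mathbb P(|Z_1|\le t)\ge0.4\,e^{-R^2/2}t$, so $\mathbb P(X>t)\le e^{-0.4Rt}$. For $t\ge1$, treating the first coordinate separately gives $\mathbb P(X>t)\le e^{-0.2R}\,\mathbb P(|Z_1|>t)$. Therefore

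$$d_W(A,B)\le\frac5R+2(R+1)e^{-0.2R}=O\Big(\frac1{\sqrt{\ln k}}\Big),$$

which tends to zero while the leaked information does not.

# Bibliography

[1] *Wasserstein generative adversarial privacy networks.* Thesis.

[2] C. Huang, P. Kairouz, X. Chen, L. Sankar and R. Rajagopal. Generative adversarial privacy. 2018.

[3] M. Chae and S. G. Walker. Wasserstein upper bounds of the total variation for smooth densities. *Statistics & Probability Letters* 163, 2020.

[4] I. Ivkovic and M. Rásonyi. Rate estimates for weighted total variation norm in terms of Wasserstein distances. arXiv:2506.16088.

[5] Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629.

[6] Z. Goldfeld and K. Greenewald. Gaussian-smooth optimal transport: metric structure and statistical efficiency. arXiv:2001.09206.

[7] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

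[8] C. Villani. *Topics in Optimal Transportation.* American Mathematical Society, 2003.

[9] T. Ransford. *Potential Theory in the Complex Plane*, Chapter 4. Cambridge University Press, 1995.

[10] R. A. Zalik. On approximation by shifts and a theorem of Wiener. *Transactions of the American Mathematical Society* 243, 1978.
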